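# The n-Shot Capacity of Discrete Channels with Feedback: A Uniform Approximation and the Exact Second-Order Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** The one-shot capacity counts the bits that one channel use can carry at a prescribed error probability, and it is NP-hard to compute. Shannon's capacity is easy to compute, but it describes only the limit of many uses. We study the range between them, for $n$ uses of finite channels with noiseless feedback and no cost constraint. We show that the capacity is governed by a recursion in one real variable, each step of which optimizes over a single channel use. For every $\delta>0$, the recursion is accurate to within $\delta$ in the error probability and $O(\delta^{-8}\log^6(n+\Gamma+2))$ bits, where $\Gamma$ is the sum of the $n$ Shannon capacities. The implied constant is absolute, and the channel may change from one use to the next. This gives a polynomial-time approximation of the same order of accuracy. It also gives the exact second-order rate of every discrete memoryless channel with feedback, showing that the timid/bold rate of Wagner, Shende and Altuğ is optimal. The approximation extends to random channel sequences that are independent of the transmission and observed causally by both terminals.

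## I. Introduction

Channel capacity [1] tells us how many bits a channel carries when it can be used without limit. At the other extreme, Costa, Langberg and Barros [2] characterized the number of bits that fit in a single use at error probability $\epsilon$, and proved that computing it under the maximum error criterion is NP-hard for $\epsilon<1/3$. The situations that motivated them, such as brief encounters between mobile nodes, usually allow a handful of transmissions, each over a very large alphabet. Neither extreme describes them.

One can regard $n$ uses as a single use of a larger channel. Linear programs then approximate the optimal performance [3], [4], but their size is exponential in $n$. For identical uses without feedback, the method of types reduces the size to a polynomial whose degree grows with the alphabets [3], [5]. Alternatively, one can fix the channel and use the normal approximation [6], [7], whose remainder depends on that channel.

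We consider the case in which the sender sees each output before choosing the next input. Shannon [8] showed that such feedback simplifies the zero-error problem: when the zero-error feedback capacity is positive, it is given by a linear program for one channel use. At a fixed positive error probability, feedback has instead made the problem harder. Altuğ and Wagner [9] found that it can improve the term of order $\sqrt n$. Wagner, Shende and Altuğ [10] developed *timid/bold coding*, in which the sender uses a low-variance input distribution when it is ahead and a high-variance one when it is behind. Their converses match this scheme when the dispersion is unique, and when the extreme variances of individual letters agree with those of capacity-achieving distributions. To our knowledge, the general case has remained open.

In this work we approximate the feedback capacity uniformly over all finite channels and all $n$. The contributions are the following.

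- *A one-dimensional description.* A recursion on the accumulated information density gives the capacity, under both error criteria, to within $\delta$ in the error probability and $O(\delta^{-8}\log^6(n+\Gamma+2))$ bits. No stationarity or moment condition is needed.
- *Complexity.* An approximation of this quality can be computed in time polynomial jointly in $n$ and the sizes of the transition matrices.
- *The second-order rate.* For every fixed discrete memoryless channel and every $0<\epsilon<1$, we determine the coefficient of $\sqrt n$ with feedback.
- *Random encounters.* The description remains valid when the channels are selected by an external random process that both terminals observe causally.

The achievability argument is the controlled random coding of [10]. The new part is the converse. It borrows mixtures of product output distributions from [6], [11], the smoothing of Bellman inequalities from [12], and Nash's fixed-point map from [13].

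Section II states the problem and Section III gives an example. Section IV proves the main theorem, and Section V treats computation. Sections VI and VII cover many uses of one channel and random encounters. Section VIII concludes.

## II. Problem Statement

Logarithms are in base 2, and $\ln$ is the natural logarithm.

**Definition 1.** An *$n$-shot channel* is a list $W_1,\dots,W_n$ of transition matrices $W_i(y|x)$, with finite alphabets $\mathcal X_i$ and $\mathcal Y_i$. They are used in order, with independent noise. We write $\Gamma$ for the sum of their Shannon capacities.

**Definition 2.** A *feedback scheme* with $M$ messages consists of encoding functions $x_i=f_i(m,y_1,\dots,y_{i-1})$, for $m\in\{1,\dots,M\}$, and a decoding function $g(y_1,\dots,y_n)$.

**Definition 3.** For $0\le\epsilon<1$, the *$\epsilon$-maximum $n$-shot capacity* $C_\epsilon$ is the largest $\log M$ among feedback schemes in which every message has error probability at most $\epsilon$. The *$\epsilon$-average $n$-shot capacity* $\bar C_\epsilon$ is defined in the same way, with the error averaged over the messages.

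Thus $C_\epsilon\le\bar C_\epsilon$. For an input distribution $P$ on a channel $W$, let $PW$ be the output distribution and let
$$\imath_P(x;y)=\log\frac{W(y|x)}{PW(y)}$$
be the information density. It equals $-\infty$ when $W(y|x)=0$. Written without arguments, $\imath_P$ is the random variable obtained by drawing $(x,y)$ with probability $P(x)W(y|x)$.

**Definition 4.** The *one-shot recursion* is
$$V_n(s)=\mathbf 1\{s\ge0\},\qquad V_{i-1}(s)=\sup_P\ \mathbb E\,V_i(s+\imath_P),\tag{1}$$
where $s$ is real and $P$ ranges over the input distributions of $W_i$. Its *value* at error level $\epsilon$ is
$$R_\epsilon=\sup\{\theta: V_0(-\theta)\ge1-\epsilon\}.$$

We call $s$ the *score*. A *policy* chooses each input distribution as a function of the time and the current score, and the resulting information density is added to the score. By backward induction, $V_i(s)$ is the supremum over policies of the probability of finishing with a nonnegative score, starting from $s$ after use $i$.

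Each $V_i$ is nondecreasing. It equals $1$ on $[0,\infty)$, because a deterministic input has information density zero.

## III. Practical Relevance of the n-Shot Capacity

Feedback does not change the Shannon capacity [8]. With a few uses, however, it can change the number of bits by a constant factor.

**Example 1.** The sender chooses between two modes. A *short* input is a string of $k$ bits and always arrives. A *long* input is a string of $3k$ bits, which arrives with probability $0.9$ and is otherwise erased. The channel is used three times.

**Lemma 1.** *In Example 1, $C_{0.02}\ge5k$. Without feedback, a scheme with average error at most $0.02$ carries at most $4k+12$ bits.*

*Proof.* With feedback, begin with a long input. If it arrives, send the remaining $2k$ bits in two short inputs. Otherwise, send the whole message in two long inputs. Each message fails with probability at most $0.1\cdot0.19<0.02$.

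Without feedback, the message fixes the three modes. With zero, one, two or three long inputs, the probability that at most $4k$ bits arrive is $1$, $0.1$, $0.19$ or $0.028$, respectively. At most $27\cdot2^{4k}$ output sequences contain at most $4k$ bits, and each is decoded to one message. Hence $0.98\le0.972+27\cdot2^{4k}/M$, which gives $M<2^{4k+12}$. ∎

In this example the receiver knows how much information has arrived. In general it does not, because the score depends on the message. This is the obstacle to proving that (1) is optimal. A converse needs a reference output distribution that does not depend on the message, whereas the natural reference depends on the score. Revealing the score after every use could cost a number of bits proportional to $n$, or more.

## IV. The Case of an Arbitrary Sequence of Channels

We can now state the main result.

**Theorem 1.** *There is an absolute constant $c$ such that the following holds for every $n$-shot channel and every $0<\delta<1$. Put*
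$$\Delta=c\,\delta^{-8}\log^6(n+\Gamma+2).$$
*Then*
$$C_\epsilon\ \ge\ R_{\epsilon-\delta}-2\log(3/\delta)\qquad\text{for }\delta\le\epsilon<1,\tag{2}$$
$$\bar C_\epsilon\ \le\ R_{\epsilon+\delta}+\Delta\qquad\text{for }0\le\epsilon<1-\delta.\tag{3}$$

We first construct schemes that attain (2). We then prove (3), by showing that the receiver needs only a coarse description of the score, and that this description rarely changes.

### A. Achievability

**Lemma 2.** *Inequality (2) holds.*

*Proof.* Let $\theta<R_{\epsilon-\delta}$. Choose a policy that, starting from $-\theta$, finishes with a nonnegative score with probability at least $1-\epsilon+2\delta/3$.

Build a random encoder, independently for each message. Each message starts with score $-\theta$. At each output history, draw its next letter from the distribution $P$ that the policy assigns to its score. For each possible next output, add the corresponding $\imath_P(x;y)$ to the score. A score of $-\infty$ stays there, and its later letters are arbitrary. The decoder returns a message with nonnegative final score, if there is one.

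The score of the transmitted message evolves according to the policy. The encoder of any other message is independent of the outputs. For every fixed $y$ we have $\sum_xP(x)2^{\imath_P(x;y)}\le1$, so the final score $S$ of such a message satisfies $\mathbb E\,2^{S}\le2^{-\theta}$. It is therefore nonnegative with probability at most $2^{-\theta}$.

With $M=\lceil(\delta/3)2^\theta\rceil$, some realization of the encoder has average error at most $\epsilon-\delta/3$. By Markov's inequality, at least a fraction $\delta/3$ of its messages have error at most $\epsilon$. Keep those messages and let $\theta\uparrow R_{\epsilon-\delta}$. ∎

### B. Smoothing the recursion

Let $Q_j^*$ be the capacity-achieving output distribution of $W_j$. We use the standard fact that, for every $x$, the divergence $D(W_j(\cdot|x)\|Q_j^*)$ is at most the capacity of $W_j$ [14, Theorem 4.5.1].

**Lemma 3.** *Let $Z=\sum_{j>i}Z_j$. Suppose that either the $Z_j$ are the information densities generated by a policy, or $Z_j=\log\big(W_j(Y_j|X_j)/Q_j^*(Y_j)\big)$ for adaptively chosen inputs. Then, for $u>0$,*
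$$\Pr[Z\ge u]\le(\Gamma+2)/u.$$

*Proof.* In both cases $\mathbb EZ\le\Gamma$ and $\mathbb E\,2^{-Z}\le1$, by successive conditioning. The second bound gives $\Pr[Z<-t]\le2^{-t}$, so the negative part of $Z$ has mean less than $2$. Apply Markov's inequality to the positive part. ∎

In particular $V_i(s)\to0$ as $s\to-\infty$. Apart from its values at jumps, $V_i$ is therefore the distribution function of a probability measure $\mu_i$ on $(-\infty,0]$.

For the rest of this section assume $0<\delta\le1/9$. We will prove (3) with $R_{\epsilon+9\delta}$ in place of $R_{\epsilon+\delta}$, which suffices after rescaling $\delta$. For $h>0$ define
$$\varphi_h(t)=\frac1{1+\delta e^{-t/h}},\qquad V_i^h(s)=\int V_i(s-t)\varphi_h'(t)\,dt=\int\varphi_h(s-t)\,\mu_i(dt).$$
The function $V_i^h$ is a smooth increasing bijection from $\mathbb R$ to $(0,1)$. We call $h\,(V_i^h)'(s)$ its *slope* at $s$. At $s=+\infty$, we set its value to $1$ and its slope to $0$.

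**Lemma 4.** *The smoothed functions have the following properties.*

*(a) $\mathbb E\,V_i^h(s+\imath_P)\le V_{i-1}^h(s)$ for every input distribution $P$ of $W_i$.*

*(b) If $s\ge-h$, then $V_i^h(s)\ge1-3\delta$.*

*(c) The function $\psi=V_i^h$ satisfies $|\psi''|\le\psi'/h$ and $|\psi'''|\le\psi'/h^2$.*

*(d) Let $0<\kappa\le1$, $\gamma=1/\log(1/(\delta\kappa))$ and $h'=h/(1-\gamma)$. If $V_i^h$ has slope at most $\kappa$ at $s$, then $V_i^{h'}(s)\le V_i^h(s)+2\kappa$.*

*Proof.* Part (a) follows by averaging translates of (1). For (b), note that $V_i^h(s)\ge\varphi_h(s)\ge1/(1+e\delta)$. The inequalities in (c) hold for the logistic function $\varphi_h$ and are preserved by averaging.

For (d), put $k(t)=h\varphi_h'(t)$. We claim that
$$\varphi_{h'}(t)-\varphi_h(t)\le\delta^{-\gamma}k(t)^{1-\gamma}.$$
For $t\ge0$ the left side is nonpositive. For $t<0$ let $z=e^{t/h}$, so that $k(t)=\delta z/(z+\delta)^2\le z/\delta$. Then
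$$\varphi_{h'}(t)-\varphi_h(t)=\frac{\delta(z^{1-\gamma}-z)}{(z^{1-\gamma}+\delta)(z+\delta)}\le k(t)z^{-\gamma}\le\delta^{-\gamma}k(t)^{1-\gamma}.$$
Integrating against $\mu_i$ and using Jensen's inequality gives
$$V_i^{h'}(s)-V_i^h(s)\le\delta^{-\gamma}\kappa^{1-\gamma}=2\kappa.\qquad∎$$

### C. One output distribution for a window of scores

The next lemma is the central step. It gives a single reference distribution that works for every input letter and every score in a window. The slight concavity of
$$G(v)=v-\delta v^2$$
pays for not knowing the score exactly. On $[0,1]$ we have $3/4\le G'\le1$.

**Lemma 5.** *Let $0<\kappa\le1$ and $\eta=\delta\kappa/80$. For every $1\le i\le n$, $h>0$ and $\hat s\in\mathbb R$, there is a distribution $Q$ on $\mathcal Y_i$ with the following property. Let $x\in\mathcal X_i$ and $|s-\hat s|\le\eta h$. Draw $Y$ from $W_i(\cdot|x)$ and put*
$$S=s+\log\frac{W_i(Y|x)}{Q(Y)}\in\mathbb R\cup\{+\infty\}.$$
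*Then*
$$\mathbb E\,G(V_i^h(S))\le G(V_{i-1}^h(s))+\kappa\Pr\big[h\,(V_i^h)'(S)\le\kappa\big].\tag{4}$$

*Proof.* Write $W=W_i$ and $\psi=V_i^h$.

*Choice of $Q$.* For an input distribution $P$ and a letter $x$, let
$$A_x=\psi\Big(\hat s+\log\frac{W(Y|x)}{PW(Y)}\Big),\qquad Y\sim W(\cdot|x).$$
Let $B=\psi(\hat s+\imath_P)$, whose law is the $P$-mixture of the laws of the $A_x$. Put $\bar v=\mathbb EB\in(0,1)$ and
$$F_x(P)=\mathbb E\Big[A_x-\frac\delta2(A_x-\bar v)^2\Big],\qquad\bar F(P)=\sum_xP(x)F_x(P).$$
These functions are continuous on the simplex, because $\psi$ is continuous at $+\infty$.

Let $d_x=\max(F_x-\bar F,0)$. By Brouwer's theorem, the map
$$P(x)\mapsto\frac{P(x)+d_x}{1+\sum_{x'}d_{x'}}$$
has a fixed point $P$. Some letter in its support has $d_x=0$, and this forces $\sum_{x'}d_{x'}=0$. Thus $F_x\le\bar F$ for all $x$. Fix this $P$ and take $Q=PW$.

Now fix $x$ and $s$. Put
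$$\alpha=\mathbb E(A_x-\bar v)^2,\qquad\beta=\mathbb E(B-\bar v)^2,\qquad\rho=\alpha+\beta.$$
The inequality $F_x\le\bar F$ reads
$$\mathbb EA_x-\bar v\le\frac\delta2(\alpha-\beta).\tag{5}$$

*Moving from $\hat s$ to $s$.* Define
$$\lambda(v)=h\psi'(\psi^{-1}(v)),\qquad T(v)=\psi\big(\psi^{-1}(v)+s-\hat s\big),$$
and extend both continuously to $[0,1]$. Then $\psi(S)=T(A_x)$, and the slope at $S$ is $\lambda(T(A_x))$.

By Lemma 4(c), $\lambda$ is $1$-Lipschitz. The same lemma bounds the first two derivatives of $\ln\psi'$ by $1/h$ and $2/h^2$ in absolute value. Since $T'(\psi(t))=\psi'(t+s-\hat s)/\psi'(t)$, we get
$$e^{-\eta}\le T'\le e^\eta,\qquad\lambda(T(v))\le e^\eta\lambda(v),\qquad|T''(v)|\le\frac{3\eta}{\lambda(v)}.\tag{6}$$
Let $E(v)=T(v)-T(\bar v)-T'(\bar v)(v-\bar v)$. Then
$$|E(v)|\le\min\Big\{3\eta|v-\bar v|,\ \frac{6\eta(v-\bar v)^2}{\lambda(\bar v)}\Big\}.\tag{7}$$
The first bound follows from the range of $T'$. It implies the second when $|v-\bar v|\ge\lambda(\bar v)/2$. Otherwise $\lambda\ge\lambda(\bar v)/2$ between $v$ and $\bar v$, and the second bound follows from Taylor's theorem.

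*Comparison.* Put $w=T(\bar v)$. Lemma 4(a) gives $V_{i-1}^h(s)\ge\mathbb E\,T(B)=w+\mathbb E\,E(B)$. Hence
$$G(V_{i-1}^h(s))\ge G(w)-\mathbb E|E(B)|.$$
Since $G$ is quadratic, (5) and (6) give
$$\mathbb E\,G(T(A_x))\le G(w)+G'(w)T'(\bar v)\frac\delta2(\alpha-\beta)+\mathbb E|E(A_x)|-\delta e^{-2\eta}\alpha.$$
Here $G'(w)T'(\bar v)\in[0.7,1.1]$ and $e^{-2\eta}\ge0.9$. Subtracting and applying (7),
$$\mathbb E\,G(\psi(S))-G(V_{i-1}^h(s))\le-\frac{\delta\rho}4+\min\Big\{6\eta\sqrt\rho,\ \frac{6\eta\rho}{\lambda(\bar v)}\Big\}.\tag{8}$$

If the right side of (8) is nonpositive, (4) holds. Otherwise both $\sqrt\rho$ and $\lambda(\bar v)$ are less than $24\eta/\delta=0.3\kappa$, and the right side of (8) is at most $0.3\kappa$. In that case Chebyshev's inequality gives $|A_x-\bar v|\le0.6\kappa$ with probability at least $3/4$. On this event $\lambda(A_x)\le0.9\kappa$, so the slope at $S$ is at most $0.9e^\eta\kappa\le\kappa$. The last term of (4) is then at least $3\kappa/4$, and (4) holds again. ∎

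### D. The converse

**Lemma 6.** *Inequality (3) holds.*

*Proof.* Assume $\epsilon+9\delta<1$. Set
$$\ell=\log\frac{n+\Gamma+2}\delta,\qquad\kappa=\frac\delta{32\,\ell\log(\ell/\delta)},\qquad\eta=\frac{\delta\kappa}{80},\qquad r=\frac{\eta\kappa}2.$$
With $\gamma$ as in Lemma 4(d), let $h_j=(1-\gamma)^{-j}$ for $0\le j\le J$, where $J=\lceil\ell/\gamma\rceil$. Since $\ell/\delta\ge32$, we have $1/\gamma\le4\log(\ell/\delta)$. It follows that
$$3\kappa J\le\delta,\qquad h_J\ge(\Gamma+2)/\delta.\tag{9}$$

Put $t_0=2\ln(1/\delta)$ and $\theta=R_{\epsilon+9\delta}+1+t_0$. Since $h_0=1$ and $\varphi_1(-t_0)\le\delta$,
$$V_0^{h_0}(-\theta)\le V_0(-\theta+t_0)+\delta\le1-\epsilon-8\delta.\tag{10}$$

Consider a feedback scheme with $M$ messages and average error at most $\epsilon$, with the message drawn uniformly.

*Step 1: scores and labels.* We define a score $S_i$, a scale index $j_i$, a value $v_i$ and a label, all functions of the message and the first $i$ outputs. Start with $S_0=-\theta$ and scale index $0$. Whenever a new score $S_i$ is available, including at $i=0$, do the following.

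1. While the current index $j$ is less than $J$ and $V_i^{h_j}$ has slope at most $\kappa$ at $S_i$, increase $j$ by one. Call the result $j_i$, and put $v_i=V_i^{h_{j_i}}(S_i)$.
2. If $j_i=J$, the label is *stop*. From then on the label, the index and the value are frozen.
3. Otherwise the label is $(j_i,\hat v_i)$, where $\hat v_i$ is an *anchor*. If $i=0$, or the index has just changed, or $|v_i-\hat v_{i-1}|>r$, *reset* the anchor to a nearest multiple of $r$ to $v_i$. In all other cases keep $\hat v_i=\hat v_{i-1}$.

We also count the first appearance of *stop* as a reset.

Suppose the label is not *stop*, and write $h=h_{j_i}$. The slope of $V_i^h$ at $S_i$ exceeds $\kappa$. As a function of the value, the slope is $1$-Lipschitz and vanishes at $0$ and $1$. Since $|v_i-\hat v_i|\le r\le\kappa/2$, the anchor lies in $(0,1)$, and the slope is at least $\kappa/2$ between $v_i$ and $\hat v_i$. Hence $\hat s_i=(V_i^h)^{-1}(\hat v_i)$ satisfies
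$$|S_i-\hat s_i|\le2rh/\kappa=\eta h.\tag{11}$$

For $i<n$, let $Q_{i+1}$ be the distribution supplied by Lemma 5 for use $i+1$, scale $h$ and center $\hat s_i$. If the label is *stop*, let $Q_{i+1}=Q_{i+1}^*$. In both cases, $Q_{i+1}$ depends only on the time and the label. The next score is
$$S_{i+1}=S_i+\log\frac{W_{i+1}(Y_{i+1}|X_{i+1})}{Q_{i+1}(Y_{i+1})}.$$
A score of $+\infty$ leads at once to *stop* with value $1$.

*Step 2: a bounded supermartingale.* Let
$$\Psi_i=G(v_i)+3\kappa(J-j_i).$$
Condition on the message and the first $i-1$ outputs, and suppose the label is not yet *stop*. By (11), Lemma 5 applies to use $i$, and the event in (4) is exactly $\{j_i>j_{i-1}\}$. By Lemma 4(d), each increase of the index raises the value by at most $2\kappa$. Therefore
$$\mathbb E\,G(v_i)\le G(v_{i-1})+3\kappa\,\mathbb E(j_i-j_{i-1}).$$
After *stop*, $\Psi_i$ is constant. Thus $\Psi_i$ is a supermartingale. By (9), (10) and Lemma 4(d), it takes values in $[0,2]$ and
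$$\Psi_0\le V_0^{h_0}(-\theta)+3\kappa J\le1-\epsilon-7\delta.$$

*Step 3: the final score.* Suppose $S_n\ge0$ and $v_n<1-3\delta$. By Lemma 4(b), the label must have become *stop* at a time when the score was below $-h_J$. By Lemma 3 and (9), the conditional probability of recovering from there is at most $\delta$.

Since $\mathbf 1\{v\ge1-3\delta\}\le G(v)+4\delta$ on $[0,1]$, we obtain
$$\Pr[S_n\ge0]\le\mathbb E\Psi_n+5\delta\le1-\epsilon-2\delta.\tag{12}$$

*Step 4: resets are rare.* At most $J+1$ resets occur at time zero or at a change of index. At any other reset, the index is the same as at the previous reset, and the value has moved by more than $r/2$. So $\Psi$ has moved by at least $r/4$.

Let $U_k$ be the value of $2-\Psi$ at the $k$th reset, or at time $n$ if there is no such reset. By optional sampling, $U_k$ is a submartingale with values in $[0,2]$. Hence
$$\mathbb E(U_{k+1}-U_k)^2\le\mathbb EU_{k+1}^2-\mathbb EU_k^2.$$
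These terms sum to at most $4$, so the expected number of the other resets is at most $64/r^2$. With probability at least $1-\delta$, the total number of resets is therefore at most
$$N=\big\lceil J+1+64/(\delta r^2)\big\rceil.$$

*Step 5: counting.* Let $\mathcal L$ be the set of label sequences, over times $0,\dots,n-1$, that consist of at most $N$ constant runs. A run is specified by its starting time and its label, so
$$|\mathcal L|\le\big(2n(J+1)/r\big)^N.$$
Each $L\in\mathcal L$ defines a product distribution $Q^L$ on the output sequences.

Suppose that message $m$ and output sequence $y$ lead to at most $N$ resets and to $S_n<0$. By the definition of the score,
$$\Pr[y\mid m]\le2^\theta\sum_{L\in\mathcal L}Q^L(y).$$
Each $y$ is decoded to one message. Such pairs therefore contribute at most $2^\theta|\mathcal L|/M$ to the probability of correct decoding. Together with (12) and Step 4, this gives
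$$1-\epsilon\le(1-\epsilon-2\delta)+\delta+2^\theta|\mathcal L|/M.$$
Thus $\log M\le\theta+\log|\mathcal L|+\log(1/\delta)$.

Finally, $N=O(\delta^{-3}\kappa^{-4})$ and $\log(2n(J+1)/r)=O(\ell)$. Hence
$$\log M-R_{\epsilon+9\delta}\le O\big(\delta^{-7}\ell^5\log^4(\ell/\delta)\big)=O\big(\delta^{-8}\log^6(n+\Gamma+2)\big),$$
with absolute constants. Replacing $\delta$ by $\delta/9$ proves (3). ∎

Lemmas 2 and 6 prove Theorem 1.

## V. Complexity of the Computation of the n-Shot Capacity

Feedback plays no role when $n=1$, so computing $C_\epsilon$ exactly is NP-hard [2]. In contrast, the approximation of Theorem 1 is efficiently computable. The optimization in (1) need not be concave. We replace it by a linear program, a version with many thresholds of the program in [3].

**Theorem 2.** *Given a list of rational matrices $W_1,\dots,W_n$ and rationals with $0<2\delta\le\epsilon<1-2\delta$, one can compute, in time polynomial in the input length, an integer $\hat\theta$ such that*
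$$\bar C_{\epsilon-2\delta}-\Delta-5\ \le\ \hat\theta\ \le\ C_{\epsilon+2\delta}+3\log(3/\delta).$$

*Proof.* Let $q=\max_i|\mathcal Y_i|$ and $K=\lceil\log(2nq/\delta)\rceil+4$. Let $z$ range over the multiples of $1/n$ in $[-K,K]$. Choose rationals $c_z$ of polynomial length with $2^z\le c_z\le2^{z+1/n}$.

For multiples $s$ of $1/n$, put $\hat V_n(s)=\mathbf 1\{s\ge0\}$. To obtain $\hat V_{i-1}(s)$, maximize
$$\sum_{x,y,z}W_i(y|x)\,p(x,y,z)\,\hat V_i(s+z)$$
over input distributions $P$ and numbers $p(x,y,z)\ge0$ satisfying
$$\sum_zp(x,y,z)=P(x)\quad\text{for all }x,y,\qquad\sum_{x,z}p(x,y,z)\,c_z\le1\quad\text{for all }y.\tag{13}$$
Round the maximum down to a multiple of $\delta/(2n)$.

We show by backward induction that, for every real $u$,
$$V_i\Big(s-\frac{4(n-i)}n\Big)-\frac{\delta(n-i)}n\ \le\ \hat V_i(s)\ \le\ V_i(s+u)+2^{-u}.\tag{14}$$
Both inequalities hold at $i=n$.

For the lower bound, fix $P$. Clip $\imath_P(x;y)$ to the interval $[-\log n,\log(2nq/\delta)]$, subtract $3/n$, and round down to the grid. Call the result $z(x,y)$. For every $y$,
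$$\sum_xP(x)\,c_{z(x,y)}\le2^{-2/n}(1+1/n)\le1,$$
so $p(x,y,z)=P(x)\mathbf 1\{z=z(x,y)\}$ is feasible. We have $z(x,y)\ge\imath_P(x;y)-4/n$ unless $PW_i(y)<\delta/(2nq)$, an event of probability at most $\delta/(2n)$. Rounding the maximum costs at most another $\delta/(2n)$. Monotonicity of $V_i$ completes this step.

For the upper bound, take any feasible solution and draw $(X,Y,Z)$ with probability $W_i(y|x)p(x,y,z)$. By (13), $\mathbb E\,2^{Z-\imath_P}\le1$. The induction hypothesis, with $u+\imath_P-Z$ in place of $u$, gives
$$\mathbb E\,\hat V_i(s+Z)\le\mathbb E\,V_i(s+u+\imath_P)+2^{-u}\,\mathbb E\,2^{Z-\imath_P}\le V_{i-1}(s+u)+2^{-u}.$$

Return the largest integer $\hat\theta$ with $\hat V_0(-\hat\theta)\ge1-\epsilon$. It lies in $[-4,nK]$. Taking $u=\log(1/\delta)$ in (14) shows that
$$R_{\epsilon-\delta}-5\le\hat\theta\le R_{\epsilon+\delta}+\log(1/\delta),$$
and Theorem 1 gives the claim.

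Only grid points with $|s|\le2nK$ are needed. We therefore solve $O(n^3K)$ linear programs of polynomial size, and the rounding keeps their coefficients short. ∎

## VI. The Case of Many Uses of One Channel

Let every $W_i$ equal a fixed channel $W$ of capacity $C$. Let $\Pi$ be the set of its capacity-achieving input distributions, and define $0\le a\le b$ by
$$a^2=\min_{P\in\Pi}\operatorname{Var}(\imath_P),\qquad b^2=\max_{P\in\Pi}\operatorname{Var}(\imath_P).$$
Write $\Phi$ for the standard normal distribution function.

**Theorem 3.** *For every finite channel $W$ and every fixed $0<\epsilon<1$, both $C_\epsilon$ and $\bar C_\epsilon$ equal*
$$nC+\sqrt n\,\Lambda(\epsilon)+o(\sqrt n).$$
*Here $\Lambda(\epsilon)=0$ if $b=0$, and otherwise*
$$\Lambda(\epsilon)=\begin{cases}a\,\Phi^{-1}\!\Big(\dfrac{\epsilon(a+b)}{2a}\Big),&\epsilon\le\dfrac a{a+b},\\[3mm]-b\,\Phi^{-1}\!\Big(\dfrac{(1-\epsilon)(a+b)}{2b}\Big),&\epsilon>\dfrac a{a+b}.\end{cases}$$

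For $a>0$, this is the rate achieved by timid/bold coding in [10]. The limiting control problem was solved by McNamara [15]. What is new is the converse for every channel.

*Proof.* First assume $b>0$. Define
$$H_{a,b}(u)=\begin{cases}\dfrac{2b}{a+b}\,\Phi(u/b),&u\le0,\\[3mm]1-\dfrac{2a}{a+b}\,\Phi(-u/a),&u>0,\end{cases}$$
where the second line means $1$ if $a=0$. This function is continuous, it is strictly increasing wherever it is below $1$, and $H_{a,b}(-\Lambda(\epsilon))=1-\epsilon$. We will show that
$$V_0(-nC+u\sqrt n)\longrightarrow H_{a,b}(u)\quad\text{for every }u.\tag{15}$$
This gives $R_\epsilon=nC+\sqrt n\,\Lambda(\epsilon)+o(\sqrt n)$. For fixed $\delta$ we have $\Delta=O(\log^6n)$, so the theorem follows from Theorem 1 by letting $n\to\infty$ and then $\delta\to0$.

Fix $\zeta,\tau\in(0,1)$. Let $H=H_{a+\zeta,b+\zeta}$, and put $f(t,s)=H(s/\sqrt t)$ for $\tau\le t\le1+\tau$. Let $\sigma(s)=a+\zeta$ for $s>0$ and $\sigma(s)=b+\zeta$ for $s\le0$. Direct differentiation shows that $f_s>0$, that $f_{ss}$ is Lipschitz and has the sign of $-s$, and that
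$$f_t=\tfrac12\sigma^2f_{ss},\qquad\sigma|f_{ss}|\le\frac1{b\tau}.$$

Put $\xi=\imath_P-C$. On finite alphabets, its first two moments are continuous in $P$ and its third absolute moment is bounded. Taylor's theorem gives, uniformly in $P$, $t$ and $s$,
$$n\Big[\mathbb Ef\Big(t,s+\frac\xi{\sqrt n}\Big)-f\Big(t+\frac1n,s\Big)\Big]=\sqrt n\,f_s\,\mathbb E\xi+\frac12f_{ss}\big(\mathbb E\xi^2-\sigma^2\big)+O(n^{-1/2}).\tag{16}$$
We claim that the supremum of (16) over $P$ has absolute value at most $\zeta/(b\tau)+o(1)$, uniformly in $t$ and $s$.

For the lower bound, choose $P\in\Pi$ with variance $(\sigma(s)-\zeta)^2$. The first term vanishes, and the second has absolute value at most $\zeta\sigma|f_{ss}|$.

For the upper bound, note that $\mathbb E\xi\le0$, with equality exactly on $\Pi$. Given any sequence $(P_n,t_n,s_n)$, pass to a subsequence on which $P_n$ and $t_n$ converge, and $s_n$ converges in $[-\infty,\infty]$. There are three cases.

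- If $|s_n|\to\infty$, then $f_{ss}\to0$, and the first term is nonpositive.
- If $s_n$ has a finite limit and $\lim P_n\notin\Pi$, the first term tends to $-\infty$.
- If $s_n$ has a finite limit and $\lim P_n\in\Pi$, then $\mathbb E\xi^2$ tends to a point of $[a^2,b^2]$. By the sign of $f_{ss}$, the second term is at most $\zeta/(b\tau)+o(1)$.

This proves the claim.

Now rescale the recursion so that its increments are $\xi/\sqrt n$, and run it from the terminal function $f(\tau,\cdot)$. By the claim and backward induction, the result is uniformly within $\zeta/(b\tau)+o(1)$ of $f(1+\tau,\cdot)$. Moreover,
$$f(\tau,s-\tau^{1/4})-e_\tau\le\mathbf 1\{s\ge0\}\le f(\tau,s+\tau^{1/4})+e_\tau,$$
where $e_\tau\to0$ as $\tau\to0$, uniformly in $\zeta$. The recursion is monotone and commutes with translations and with adding constants. Letting $n\to\infty$, then $\zeta\to0$, and then $\tau\to0$ proves (15).

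If $b=0$, a capacity-achieving input has $\imath_P=C$ almost surely, so $R_\epsilon\ge nC$. The upper-bound argument applies with $(a,b)$ replaced by $(0,b')$, for any $b'>0$. Letting $b'\to0$ gives $R_\epsilon\le nC+o(\sqrt n)$. ∎

## VII. The Case of Random Encounters

When two nodes meet, the quality and duration of their link may be random. Let $\Omega_1,\dots,\Omega_n$ be finite-valued states with an arbitrary joint distribution, independent of the message and the channel noise. Both terminals learn $\Omega_i$ just before use $i$, which takes place over a finite channel $W_{\Omega_i}$. The encoder may use the states seen so far, and the decoder may use all of them. A lost link is a channel with a single output.

Error probabilities are averaged over the states. Let $\Gamma$ be the largest sum of Shannon capacities along a state sequence. Write $\omega^i=(\omega_1,\dots,\omega_i)$. Starting from $V_n(s\,|\,\omega^n)=\mathbf 1\{s\ge0\}$, replace (1) by
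$$\tilde V_i(s\,|\,\omega^i)=\sup_P\ \mathbb E\,V_i(s+\imath_P\,|\,\omega^i),$$
$$V_{i-1}(s\,|\,\omega^{i-1})=\mathbb E\big[\tilde V_i(s\,|\,\Omega^i)\ \big|\ \Omega^{i-1}=\omega^{i-1}\big],\tag{17}$$
where $\imath_P$ refers to $W_{\omega_i}$. Define $R_\epsilon$ from $V_0$ as before.

**Theorem 4.** *Theorem 1 holds in this model. If the states form a Markov chain given by rational initial and transition probabilities, Theorem 2 holds as well.*

*Proof.* In Lemma 2, draw a letter for each message and each history of states and outputs. The bound on a wrong message holds for every fixed state and output sequence, so the proof is unchanged.

For the converse, split each use into two steps. The first reveals $\Omega_i$ and leaves the score unchanged. The second uses the channel. Smooth both $V_i$ and $\tilde V_i$, and update the index, value and label after each of the $2n$ steps, using the function that corresponds to the states seen so far.

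Lemmas 3 and 4 hold conditionally on those states. At a channel step, Lemma 5 applies with $\tilde V_i^h$ in place of $V_{i-1}^h$. At a revealing step, identity (17) survives smoothing, so concavity of $G$ gives (4) without its last term. Hence $\Psi$ is still a supermartingale, and Steps 3 and 4 of Lemma 6 are unchanged.

For each fixed state sequence, a label sequence determines a product output distribution. The contribution $2^\theta|\mathcal L|/M$ in Step 5 can therefore be bounded conditionally on the states and then averaged. The only change is that $2n$ replaces $n$ in the bound on $|\mathcal L|$, which is absorbed in $c$.

For Markov states, the functions depend on $\omega^i$ only through $\omega_i$. Solve the programs of Section V for each state and insert the averages (17). Averaging preserves both inequalities in (14). ∎

## VIII. Conclusions

With noiseless feedback, the capacity of $n$ uses of finite channels reduces to a sequence of one-shot optimizations linked by a single real number. The reduction loses $\delta$ in error probability and $O(\delta^{-8}\log^6(n+\Gamma+2))$ bits, uniformly in the channels. It yields a polynomial-time approximation and the second-order feedback rate of every discrete memoryless channel.

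We have not optimized the constant or the exponents in the remainder, so the upper bound is informative only when the number of bits is large compared with $\Delta$. It does not determine third-order terms or error exponents. Cost constraints, and channel memory that the inputs can influence, are not covered.
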